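# Cheaper Data Hurt Consumers Under Caplin–Nalebuff Demand: Third-Degree Price Discrimination with Entropy Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A monopolist with constant marginal cost segments a market of unit-demand consumers and pays for information in proportion to the expected reduction in entropy. Tekdir (2024) showed that, with two valuations, cheaper information can benefit consumers whenever the uniform price excludes someone. This paper shows that the conclusion reverses for the standard continuous demand curves. Suppose valuations have a finite mean and a density $f$ with $f^{-1/2}$ convex, as every log-concave density does. Then consumer surplus strictly increases with the cost of information for as long as the monopolist segments at all, and it never exceeds its level under uniform pricing. The exponent $-1/2$ cannot be lowered. If the density is smooth and log-concave and the uniform price is interior, then at high information costs consumers also lose more than the monopolist gains.

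## 1 Introduction

Privacy rules change what it costs a firm to learn about its customers. The firm responds by choosing both how much to learn and what to learn. A regulator therefore needs to know whether consumers gain or lose when data become more expensive.

Demand alone does not give the answer. Bergemann, Brooks and Morris (2015), henceforth BBM, showed that suitable information can leave consumers with nothing, or with all the surplus beyond the uniform monopoly profit. Tekdir (2024) selected among these outcomes by letting the monopolist choose her segmentation at an entropy cost. With two valuations, he found that consumer surplus is non-monotone in the cost whenever the uniform price excludes the low type. Restricting access to data can then hurt consumers. He left the welfare analysis of general markets open.

This paper signs the effect, at every cost level, for the demand curves most used in applications. The main result is Proposition 2:

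> If valuations have a finite mean and a density $f$ with $f^{-1/2}$ convex, then consumer surplus is strictly increasing in the entropy cost parameter until the monopolist stops segmenting, and constant afterwards.

The hypothesis is the one-dimensional condition of Caplin and Nalebuff (1991). It covers all log-concave densities and many heavy-tailed ones. It does not matter how many consumers the uniform price excludes. Whenever some are excluded, segmentations that raise consumer surplus exist, but the monopolist does not buy them at any cost level.

Two further results complete the picture. Proposition 3 computes, for smooth demand with a nondecreasing hazard rate and an interior uniform price, what consumers lose per dollar of net profit when information is expensive. The figure is $3/2$ for linear demand and $3$ for exponential demand. Proposition 4 shows that the main result fails for every exponent below $-1/2$. It also traces the two-type finding to irregularity: a failure of Myerson's regularity condition produces consumer gains at some marginal cost.

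To see the difficulty, count for each threshold $t$ the consumers who value the good above $t$ and pay at most $t$. Consumer surplus is the integral of this count. Cheaper data lead the monopolist to offer deeper discounts, which raises the count at low thresholds. They also let her keep high-value consumers away from discounts, which lowers it at high thresholds. When information is expensive the two effects cancel to leading order, and in general the set of prices she uses can have gaps. The proof solves her problem explicitly and then compares the two effects through a potential function that is constant across the gaps.

### 1.1 Related Literature

The closest paper is Tekdir (2024), from which I take the model and the question. Proposition 4 develops his observation that a monopolist who is indifferent between two prices always buys some information.

The classical literature, beginning with Pigou (1920) and Robinson (1933), treats segments as given. Aguirre, Cowan and Vickers (2010) give curvature conditions for total surplus. Cowan (2012) shows that discrimination can raise consumer surplus under familiar demand functions. Farboodi, Haghpanah and Shourideh (2025) characterize when every refinement of a segmentation raises or lowers surplus. Their condition requires the types' demand curves to be spanned by two curves over the relevant prices, and it fails when valuations themselves can be learned. Here valuations can be learned, and monotonicity holds along the monopolist's optimal choices. Kuwahara (2026) gives conditions on the virtual valuation for a different question, public information about a common state followed by a single price.

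The optimality conditions that I verify are those of rational inattention (Caplin and Dean, 2013; Matějka and McKay, 2015; Caplin, Dean and Leahy, 2019). Matějka (2016) applies that framework to a seller in order to explain price rigidity. My solution uses a concave envelope, as in Myerson's (1981) ironing and Grenander's (1956) monotone likelihood problem. Ewerhart (2013) identified $(-1/2)$-concavity as a tight sufficient condition for regularity, so the regularity conclusion of Lemma 1 is known.

Section 2 presents the model and Section 3 solves it. Section 4 contains the welfare results. Section 5 shows where consumer gains can occur, and Section 6 concludes. Proofs of lemmas and propositions are in the Appendix.

## 2 Model

A unit mass of consumers have valuations $\omega\in\mathbb R$ distributed according to the *aggregate market* $\mu^*$. Throughout, $\mu^*$ has a finite mean and gives positive mass to $(0,\infty)$. Valuations and prices are measured net of a constant marginal cost, so a change in that cost translates $\mu^*$. Demand is $D(t)=\mu^*([t,\infty))$. A price $p\ge0$ earns $s(p,\omega)=p\,\mathbf 1\{\omega\ge p\}$.

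A *segmentation* $\tau$ is a distribution over markets $\mu$ with mean $\mu^*$. It costs $kI$, where $k>0$ and
$$I=\int \mathrm{KL}(\mu\,\|\,\mu^*)\,\tau(d\mu).$$
With finitely many valuations, $I$ is the expected reduction in Shannon entropy. The monopolist chooses a segmentation and a price for each segment to maximize revenue minus $kI$.

At the optimum, write $PS(k)$ for revenue, $I(k)$ for information, and
$$CS(k)=\mathbb E(\omega-p)^+,\qquad \Pi(k)=PS(k)-kI(k),\qquad TS(k)=CS(k)+\Pi(k).$$
Let $\pi^*=\max_p pD(p)$. When the maximizer $p^*$ is unique, uniform pricing gives $CS^u=\int_{p^*}^\infty D$ and $TS^u=CS^u+\pi^*$.

**Definition 1.** For $\alpha<0$, a density $f$ is *$\alpha$-concave* if it is positive exactly on an interval $(\underline\omega,\bar\omega)$ and $f^\alpha$ is convex there. A market is a *Caplin–Nalebuff market* if it has a $(-1/2)$-concave density.

Lowering $\alpha$ weakens the requirement. Caplin–Nalebuff markets include:

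- all log-concave densities, such as the uniform, normal, logistic and exponential;
- Pareto and Student densities with finite mean;
- lognormal densities with log-variance at most $2$.

The condition is preserved by truncation, translation and rescaling.

**Lemma 1.** *In a Caplin–Nalebuff market, let $\varphi=f^{-1/2}$, with right derivative $\varphi'$. Then $B=\sqrt f-D\varphi'$ is positive and nonincreasing on $(\underline\omega,\bar\omega)$. The virtual valuation $t-D/f$ is strictly increasing there, so $p^*$ is unique.*

## 3 Solving the Monopolist's Problem

This section applies to any aggregate market. For $t>0$ define
$$h(t)=\frac1{e^{t/k}-1},\qquad w=-h'=\frac{h(1+h)}k,\qquad \lambda=\max_{t>0}\frac{D(t)}{1+h(t)},$$
and let $t_0$ be the smallest maximizer. Set $h(\infty)=D(\infty)=0$.

Plot demand against $h$. Let $\Phi$ be the least concave function on $[0,\infty)$ that lies above all points $(h(t),D(t))$ and has slope at least $\lambda$. On $[0,h(t_0)]$ it is the ordinary concave envelope, with $\Phi(0+)=0$. Beyond that, $\Phi(\eta)=\lambda(1+\eta)$.

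Let $Z(t)$ be the left derivative of $\Phi$ at $h(t)$, and put
$$\bar D(t)=\Phi(h(t)),\qquad E(t)=\bar D(t)-Z(t)h(t).$$
Thus $x\mapsto E(t)+Z(t)h(x)$ lies above $D$. I call it the *supporting curve at $t$*. Both $Z$ and $E$ are right-continuous and equal $\lambda$ below $t_0$, and I extend them by $\lambda$ to $t\le0$. Moreover, $Z$ is nondecreasing, $dE=-h\,dZ$, and $E(\infty)=0$.

The *contact set* $P=\{t>0:\bar D(t)=D(t)\}$ is closed, and its minimum is $t_0$. A *gap* is a component $(a,b)$ of $(t_0,\infty)\setminus P$. On a gap, $Z$ and $E$ are constant and the supporting curve meets $D$ at $a$ and $b$. In particular, $E=0$ if $b=\infty$.

**Proposition 1.** *The optimal segmentation and pricing rule are unique up to null sets. Prices have distribution $q=-dE/\lambda$, which is carried by $P$. The segment charged $p$ is*
$$\mu^p(d\omega)=\frac{\lambda e^{s(p,\omega)/k}}{Z(\omega)}\,\mu^*(d\omega).$$
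*A consumer with valuation $t$ buys with probability $y(t)=1-E(t)/Z(t)$, and*
$$CS(k)=\int_0^\infty C(k,t)\,dt,\qquad C(k,t)=y(t)\big(D(t)-E(t)\big)\in[0,D(t)].\tag{1}$$

**Example 1.** Suppose $f$ is continuous and positive on an interval, and the hazard rate $r=f/D$ is nondecreasing. Suppose also that
$$kr(t_0)=h(t_0),\qquad kr(t_1)=1+h(t_1)\tag{2}$$
have interior solutions. These are the unique maximizers of $D/(1+h)$ and $D/h$, respectively. Between them the slope $dD/dh=rD/w$ increases in $t$, because $(\log(D/w))'=(1+2h)/k-r>0$. Hence $P=[t_0,t_1]$. Consumers below $t_0$ never buy, and those above $t_1$ always do.

**Lemma 2.** *Let $p^-\le p^+$ be the smallest and largest optimal uniform prices. Then $CS(k)\to0$ as $k\to0$, and*
$$\int_{p^+}^\infty D+\frac12\int_{p^-}^{p^+}D\ \le\ \liminf_{k\to\infty}CS(k)\ \le\ \limsup_{k\to\infty}CS(k)\ \le\ \int_{p^-}^\infty D.$$

## 4 Welfare Analysis

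If uniform pricing is optimal at some cost level, it is optimal at all higher ones. Let $\bar k$ be the infimum of these levels, with $\bar k=\infty$ if there are none.

**Proposition 2 (Main result).** *In a Caplin–Nalebuff market, $CS$ is locally absolutely continuous, and $CS'(k)>0$ for almost every $k<\bar k$. Hence consumer surplus increases strictly from $0$ to $CS^u$ on $(0,\bar k)$ and equals $CS^u$ afterwards. If $p^*>\underline\omega$, then $\bar k=\infty$.*

The result concerns aggregate surplus. Some consumers whom the uniform price excludes do gain from segmentation.

Two lemmas prepare the proof. Write $\gamma=\partial h/\partial k=tw/k$, which satisfies $0<\gamma\le1/t$. Subscripts $a$ and $b$ denote evaluation at those points.

**Lemma 3.** *In a Caplin–Nalebuff market, $C(k,t)$ is locally Lipschitz in $k$ for each $t$. For almost every $(k,t)$,*
$$\frac{\partial C}{\partial k}=\begin{cases}f(t)-\gamma(t)D(t),&t\in P,\\ (D_a-D_b)\gamma(b-a)-(1-\xi)D_a\gamma_b-\xi D_b\gamma_a,&t\text{ in a bounded gap }(a,b),\\ 0,&\text{otherwise,}\end{cases}$$
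*where $\xi=(D(t)-D_b)/(D_a-D_b)\in[0,1]$.*

**Lemma 4.** *In a Caplin–Nalebuff market, every gap $(a,b)$ satisfies $D(a)\le af(a+)$. If $b<\infty$, then $t^2f(t)$ is nonincreasing on $[b,\bar\omega)$, and the gap expression in Lemma 3 is strictly positive.*

Proposition 2 also tells a regulator in which direction to move the price of data.

**Corollary.** *In a Caplin–Nalebuff market, let $k$ be the resource cost of information, and count taxes and subsidies as transfers. A per-unit subsidy on information never raises total surplus. For almost every $k<\bar k$, a small per-unit tax strictly raises it.*

*Proof.* If the monopolist faces $k'$, total surplus is $CS(k')+[PS(k')-kI(k')]$. For $k'<k$, neither term exceeds its value at $k$. For $k'>k$, optimality at $k'$ bounds the fall in the bracket by $(k'-k)(I(k)-I(k'))$. This is $o(k'-k)$ wherever the monotone function $I$ is continuous, while $CS'(k)>0$ almost everywhere below $\bar k$. ∎

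The next result measures the consumers' loss when information is expensive.

**Proposition 3.** *Suppose $f$ is continuous and positive on an interval, the hazard rate is nondecreasing, $p^*$ is interior, and $\ell=\log f$ is $C^2$ near $p^*$. Let $\rho=1/(2+p^*\ell'(p^*))$ be the cost pass-through rate under uniform pricing. Then*
$$\lim_{k\to\infty}\frac{CS^u-CS(k)}{\Pi(k)-\pi^*}=\chi:=1+\rho^2\big(2-(p^*)^2\ell''(p^*)\big).$$
*If $f$ is also log-concave, then $\chi>1$ and $TS$ is non-monotone. It exceeds $TS^u$ for small $k$ and approaches $TS^u$ from below as $k\to\infty$.*

The same curvature expression governs consumer surplus for exogenous types with demands of the form $aD+b$ (Farboodi, Haghpanah and Shourideh, 2025, Corollary 2).

## 5 Rationalizing Consumer Gains

Tekdir (2024) showed that, with two types, every interior point of the BBM surplus triangle is optimal under some cost function. By Proposition 2, entropy costs rationalize no point with $CS>CS^u$ in a Caplin–Nalebuff market. Such points appear as soon as the exponent is lowered.

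**Proposition 4.**

1. *In any market, suppose that at marginal cost $c_0$ two different uniform prices are optimal and earn positive profit. Then, for every $c>c_0$ close enough to $c_0$, consumer surplus is non-monotone in $k$. At some $k$ it exceeds consumer surplus under every optimal uniform price.*
2. *Such a $c_0\in\mathbb R$ exists if the market has a continuous positive density on an interval and its virtual valuation is not nondecreasing.*
3. *For every $\alpha<-1/2$, there is an $\alpha$-concave density with bounded support for which the conclusions of part 1 hold at zero marginal cost.*

Every two-type market has such a tie at some $c_0\in\mathbb R$. Among markets with continuous positive densities on an interval, we obtain
$$(-1/2)\text{-concavity}\ \Longrightarrow\ CS\text{ is monotone in }k\text{ for every translation}\ \Longrightarrow\ \text{regularity}.$$

The second implication cannot be reversed. Take a smooth increasing hazard rate with $r(1)=r'(1)=1$ and $r''(1)>8$. Then $p^*=1$, and Proposition 3 gives $\chi=2-r''(1)/4<0$.

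## 6 Conclusion

Under entropy costs, whether cheaper data help consumers depends on the shape of demand. They can help in irregular markets, including those with two types. They never raise aggregate consumer surplus in a Caplin–Nalebuff market, and no weaker power-concavity condition gives this guarantee. I have not characterized all markets with the monotonicity property, and the proof relies on the entropy form of the cost.

## 7 Appendix

The proof of Proposition 1 uses none of the lemmas.

In a Caplin–Nalebuff market, $P\subset[\underline\omega,\bar\omega)$, because $D/(1+h)$ increases below the support and $\bar D>0$. At a contact point $t>\underline\omega$, the concave function $\Phi$ touches a differentiable function from above. It is therefore differentiable at $h(t)$. So $Z$ is continuous at $t$, and
$$Z=\frac fw,\qquad E=D-\frac{kf}{1+h},\qquad Z-E=\frac{kf}h-D.\tag{3}$$

A change of monetary unit makes any given cost level equal to $1$. When $k=1$, I write
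$$\theta=\sqrt w=\frac1{2\sinh(t/2)},\qquad H=h+\frac12=\frac12\coth\frac t2,\qquad \sigma=t\theta.$$
Then $\theta'=-H\theta$, $H\ge1/t\ge\theta$, and $\gamma=\sigma\theta$. The function $\sigma$ is decreasing and less than $1$.

### 7.1 Proofs of Lemmas

**Proof of Lemma 1.** As measures, $dB=-D\,d\varphi'\le0$. If $\varphi'(t)\le0$, then clearly $B(t)>0$. If $\varphi'(t)>0$, convexity gives
$$D(t)\le\int_0^\infty\frac{dx}{(\varphi(t)+\varphi'(t)x)^2}=\frac1{\varphi(t)\varphi'(t)}.$$
Equality would make $\varphi$ affine on $[t,\infty)$ and the mean infinite. So again $B(t)>0$. Finally, $(t-D\varphi^2)'=2\varphi B>0$ almost everywhere. ∎

**Proof of Lemma 2.** Finite partitions of valuations have finite information and give revenue arbitrarily close to $\mathbb E\omega^+$. Hence $\Pi(k)\to\mathbb E\omega^+$ and $CS(k)\to0$ as $k\to0$.

Now let $k\to\infty$, so that $E\le\lambda\le\pi^*/k\to0$. Fix $t$ and put
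$$\varepsilon=E(t)/Z(t)\in[0,1],\qquad R(x)=xD(x),\qquad N(x)=x(\varepsilon+h(x))/k.$$
The ratio $R/N$ is maximized wherever the supporting curve at $t$ meets $D$. There is such a point $a\le t$ if $\varepsilon<1$, and a finite such point $b\ge t$ if $\varepsilon>0$. Also, $N\to1$ uniformly on bounded sets and $N\ge\varepsilon$ everywhere. The function $R$ is upper semicontinuous and vanishes at infinity.

- If $t<p^-$, then $\sup_{x\le t}R(x)<\pi^*$. So $\varepsilon=1$ for large $k$.
- If $t>p^+$ and $\varepsilon$ stays bounded away from zero along a sequence, then $\limsup\sup_{x\ge t}R/N<\pi^*$ along it. This contradicts maximality at $b$, so $\varepsilon\to0$.
- If $t>p^-$, then $\varepsilon<1/2$. Otherwise $N$ is strictly increasing, since $(xh(x))'>-1/2$, and $p^-$ gives a higher ratio than $b$.

Since $y=1-\varepsilon$ and $0\le C\le D$, Fatou's lemma applied to (1) gives both bounds. ∎

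**Proof of Lemma 3.** Fix $t$. The max–min formula for the slope of a concave envelope gives
$$Z(t)=\max\Big\{\lambda,\ \sup_{0<a\le t}\ \inf_{t<b\le\infty}\frac{D_a-D_b}{h_a-h_b}\Big\}.$$
The function $\gamma$ decreases in $t$, and $\gamma/h=t(1+h)/k^2$ increases. Therefore
$$0\le\partial_k\log(h_a-h_b)\le\gamma_a/h_a\le\gamma(t)/h(t).$$
Also $0\le\partial_k\log(1+h)\le1/k$. So $\log\lambda$ and $\log Z(t)$ are locally Lipschitz in $k$. The same holds for $E(t)=\sup_x\{D(x)-Z(t)h(x)\}$, since only points with $\lambda h(x)\le1$ matter. Thus $C$ is locally Lipschitz. Consider a level $k$ at which $Z(t)$ and $E(t)$ are differentiable.

If $t<t_0$, then $C=0$. If $t$ is in an unbounded gap, then $C=D(t)$. These are the extreme values that $C(\cdot,t)$ can take, so its derivative vanishes.

For $t>\underline\omega$, equation (3) gives $C=kf-hD$ at every $k$ with $t\in P$. Two locally Lipschitz functions have the same derivative almost everywhere on the set where they agree. This gives the first case.

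Finally, let $t$ lie in a bounded gap $(a,b)$ at level $k$. At every cost level, $E(t)+Z(t)h(x)\ge D(x)$. At level $k$ there is equality for $x=a,b$, so the left side has zero derivative in $k$ at these two fixed points. These two equations determine $\partial_kE$ and $\partial_kZ$. We may therefore differentiate as if the supporting curve always passed through $(a,D_a)$ and $(b,D_b)$. For that curve,
$$Z=\frac{D_a-D_b}{h_a-h_b},\qquad Z-E=\frac{D_a(1+h_b)-D_b(1+h_a)}{h_a-h_b},$$
and $C=(Z-E)(h_b+\xi(h_a-h_b))$. The identity $h(b-a)=(1+h_a)h_b/(h_a-h_b)$ turns this into
$$C=(D_a-D_b)\big(h(b-a)+\xi\big)-(1-\xi)D_ah_b-\xi D_bh_a.$$
Differentiating gives the second case. ∎

**Proof of Lemma 4.** Take $k=1$, and let $Z,E$ denote their values on the gap.

Suppose $b<\infty$. Since $\bar D-D$ is zero at $a$ and positive on the gap, some $x\in(a,b)$ has $f(x)>Zw(x)$. By (3),
$$x^2f(x)>Z\sigma(x)^2>Z\sigma(b)^2=b^2f(b).$$
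Hence $\varphi(t)/t$ increases somewhere before $b$. Its derivative has the sign of $t\varphi'-\varphi$, which is nondecreasing for $t>0$. So $t^2f$ is nonincreasing from $b$ on. Integrating gives
$$D(t)\le tf(t)\qquad\text{for }b\le t<\bar\omega.\tag{4}$$

In particular $D_b\le Z\gamma_b$, that is, $E\le Z(\gamma_b-h_b)$. Now $(\gamma-h)'=2w(1-tH)\le0$, so $E\le Z(\gamma_a-h_a)$ and $D_a\le Z\gamma_a$. This last inequality also holds if $b=\infty$, because then $E=0$ and $h\le\gamma$.

The supporting curve lies above $D$ and meets it at $a$, so $f(a+)\ge Zw_a$. Thus $D_a\le af(a+)$.

For a bounded gap, $h_a-h_b=\theta_a\theta_b/\theta(b-a)$. The expression in Lemma 3 is therefore at least
$$Z\big[(h_a-h_b)\gamma(b-a)-\gamma_a\gamma_b\big]=Z\theta_a\theta_b\big[\sigma(b-a)-\sigma_a\sigma_b\big]>0.\qquad∎$$

### 7.2 Proofs of Propositions

**Proof of Proposition 1.** The measure $q=-dE/\lambda=h\,dZ/\lambda$ is a probability on $P$. Since $e^{s(p,\omega)/k}=1+\mathbf 1\{\omega\ge p\}/h(p)$,
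$$\int e^{s(p,\omega)/k}\,q(dp)=Z(\omega)/\lambda.\tag{5}$$

Let $\Delta=\bar D-D$ and $M(t)=\int_{[t,\infty)}d\mu^*/Z$. We have $-d\bar D=Zw\,dt$. The function $\Delta$ is left-continuous and vanishes on the support of $dZ$, so $d(\Delta/Z)=d\Delta/Z$. Integrating over $[t,\infty)$ gives
$$M=h-\Delta/Z=(D-E)/Z.\tag{6}$$
In particular, $\int d\mu^*/Z=(1-D(t_0))/\lambda+h(t_0)=1/\lambda-1$. For $p>0$, the total mass of $\mu^p$ is therefore
$$m(p)=1-\lambda+\lambda\frac{M(p)}{h(p)}=1-\frac{\lambda\Delta(p)}{Z(p)h(p)},$$
and $m(0)=1-\lambda$. So $m\le1$, with equality exactly on $P$. Together with (5), this shows that the proposed segments form a segmentation.

For any segment $\mu$ of finite divergence and any price $p$,
$$\mathbb E_\mu\Big[\frac{s(p,\omega)}k-\log\frac{Z(\omega)}\lambda\Big]-\mathrm{KL}(\mu\|\mu^*)=\log m(p)-\mathrm{KL}\Big(\mu\,\Big\|\,\frac{\mu^p}{m(p)}\Big)\le0.$$
Averaging bounds net profit by $k\,\mathbb E_{\mu^*}\log(Z/\lambda)$. This is finite, because (5) gives $0\le k\log(Z/\lambda)\le\omega^+$. Equality holds exactly when $p\in P$ and $\mu=\mu^p$ almost surely. The proposed segmentation is therefore optimal.

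Any other optimal price distribution $\tilde q$ is carried by $P$. By Bayes plausibility it satisfies (5) for $\mu^*$-almost every $\omega$. Each $t\in P$ has $\mu^*([t,t+\epsilon))>0$ for all $\epsilon>0$, since $\bar D$ is strictly decreasing. By right-continuity, $d\tilde q/h$ and $dq/h$ have the same distribution function on $P$. Hence $\tilde q=q$.

Finally,
$$\lambda\int_{p\le t}e^{p/k}q(dp)=\int_{p\le t}(1+h)\,dZ=Z(t)-E(t).$$
Dividing by $Z(t)$ gives the purchase probability. Multiplying by $M(t)$ gives $\Pr(p\le t\le\omega)$, which equals $C(k,t)$ by (6). Its integral over $t$ is $CS(k)$. ∎

**Proof of Proposition 2.** By Lemmas 3 and 4, $\partial_kC\ge-D/t_0$ almost everywhere. Also $t_0\ge k\lambda$ is locally bounded away from zero. Fubini's theorem then shows that $CS$ is an indefinite integral of
$$J(k)=\int_0^\infty\partial_kC(k,t)\,dt.$$
Fix $k<\bar k$ at which Lemma 3 holds for almost every $t$, and normalize it to $1$. The set $P$ has at least two points, since otherwise pricing would be uniform. We show that $J>0$.

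*Step 1: A potential function.* Put $\kappa=\tanh(t/4)$. Then
$$\kappa=2(H-\theta),\qquad\kappa'=\theta\kappa,\qquad4\kappa\theta\cosh^2(t/4)=1,\qquad\sigma\le1/\cosh(t/4).$$
In particular $\kappa^2+\sigma^2\le1$. By Cauchy–Schwarz,
$$(1-x^2)\kappa\le\sqrt{1-x^2}\,\kappa\le1-\sigma x\qquad\text{for }0\le x\le1.\tag{7}$$

Let $T=\kappa D$. For positive $t$ in $(\underline\omega,\bar\omega)$, define
$$r=\frac fD,\qquad n=\frac\theta r,\qquad g=f(1-n),\qquad u=\frac g{\sqrt f},\qquad \psi=\frac{2B\sqrt f}D,\qquad U=\frac{2B}{\sqrt T}.$$
With $\ell=\log f$, we have $\ell'=\psi-2r$ and $f-\gamma D=f(1-\sigma n)$. Substitution gives
$$U=2\cosh(t/4)\sqrt n\,\psi,\qquad\frac{|u|}{\sqrt T}=2\theta\cosh(t/4)\Big|\sqrt n-\frac1{\sqrt n}\Big|.\tag{8}$$
The functions $T$ and $u$ are locally Lipschitz. Using $n'/n=-H-r-\ell'$ and $rn=\theta$, we obtain, almost everywhere,
$$T'=-\kappa g,\qquad(u^2)'=g\big[(1+n)\psi+2(nH-r)\big],\tag{9}$$
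$$(T-u^2)'=-g(1+n)(\ell'+2H).\tag{10}$$

The potential is
$$\Psi=E(Z-E)/Z\ge0.$$
It is constant on gaps and tends to zero at infinity. At contact points above $\underline\omega$, equation (3) gives $h\le r\le1+h$ and $\Psi=2HD-f-wD^2/f$. Equivalently,
$$e^{-t/2}\le n\le e^{t/2},\qquad\Psi=T-u^2.\tag{11}$$

*Step 2: A dividing point.* The sign of $n-1$ is that of $D/f-2\sinh(t/2)$, which is strictly decreasing by Lemma 1. So $T$ has a unique maximizer $t_*$. On the support, $n>1$ to its left and $n<1$ to its right. Since
$$T=\frac D{1+h}\cdot\frac1{(1+e^{-t/2})^2}$$
and the second factor is increasing, $t_*\ge t_0$.

If $t_*=t_0$, the expressions in Lemma 3 are positive on $P\setminus\{t_0\}$ and on all bounded gaps, so $J>0$.

Assume from now on that $t_*>t_0$. Then $n(t_*)=1$. By Lemma 4, every gap $(a,b)$ has $n(a+)\le\sigma_a<1$, and so $a\ge t_*$. Thus
$$t_1:=\sup\{t:[t_0,t]\subset P\}\ge t_*.$$
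Write $T_*=T(t_*)$ and $U_*=U(t_*)>0$. By (11), $\Psi(t_*)=T_*$. Let $\nu\in(0,1)$ solve
$$\nu^2=2U_*(1-\nu).\tag{12}$$
We show that the loss below $t_*$ is less than $T_*(1-\nu^2)$ and that the gain above $t_*$ is at least this amount.

*Step 3: The loss.* On $(t_0,t_*)$ we have $n>1$, and so
$$\gamma D-f=f(\sigma n-1)\le\sigma|g|\le\frac{|g|}{\cosh(t/4)}.$$
Also $1+n\ge2\sqrt n$, and
$$2(nH-r)\ge2\theta(n-1/n)\ge4\theta\big(\sqrt n-1/\sqrt n\big).$$
Since $B$ is nonincreasing and $T\le T_*$, we have $U\ge U_*$. Put $z=|u|/\sqrt{T_*}$. Equations (8) and (9) yield
$$-T_*(z^2)'\ \ge\ \frac{|g|}{\cosh(t/4)}\Big(U+\frac{2|u|}{\sqrt T}\Big)\ \ge\ (\gamma D-f)(U_*+2z).$$
By (11), $u^2\le T$, so $z\le1$. Also $z(t_*)=0$. Dividing by $U_*+2z$ and integrating,
$$\int_{t_0}^{t_*}(\gamma D-f)\,dt\le T_*\int_0^1\frac{2z\,dz}{U_*+2z}=T_*\Big[1-\frac{U_*}2\log\Big(1+\frac2{U_*}\Big)\Big].$$
By (12), $1+2/U_*=((2-\nu)/\nu)^2$. Hence
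$$\int_{t_0}^{t_*}(\gamma D-f)\,dt\le T_*\Big[1-\nu^2\,\frac{\operatorname{artanh}(1-\nu)}{1-\nu}\Big]<T_*(1-\nu^2).\tag{13}$$

*Step 4: The gain up to $t_1$.* Let $\Gamma=\int_{t_*}^{t_1}(f-\gamma D)\,dt$. With the convention $\Psi(\infty)=0$, we claim that
$$\Gamma+\Psi(t_1)\ge T_*(1-\nu^2).\tag{14}$$
This is immediate unless $\Gamma<T_*(1-\nu^2)$, so assume that inequality.

On $(t_*,t_1)$ we have $e^{-t/2}\le n<1$. Thus $1+n\le2\sqrt n\cosh(t/4)$ and $2(H-r)\le\kappa$. By (7), (8) and (10),
$$-\Psi'=g(1+n)\psi+2f(1-n^2)(H-r)\le gU+(f-\gamma D).\tag{15}$$

Let $G(t)=\int_{t_*}^tg$. Since $0\le g\le f-\gamma D$, we have $G\le\Gamma$. By (9), $T\ge T_*-G$. Since $B$ is nonincreasing, $U\le U_*\sqrt{T_*/(T_*-G)}$. Consequently,
$$\int_{t_*}^{t_1}gU\,dt\le U_*\sqrt{T_*}\int_0^{T_*(1-\nu^2)}\frac{dG}{\sqrt{T_*-G}}=2U_*T_*(1-\nu)=T_*\nu^2.$$
Integrating (15) gives $T_*-\Psi(t_1)\le T_*\nu^2+\Gamma$, which is (14).

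*Step 5: The gain beyond $t_1$.* Suppose $t_1<\infty$. Every contact point $t>t_1$ lies at or beyond the right end of a bounded gap. By Lemma 4 and (4), $\ell'\le-2/t\le-2\theta$ and $n\le\sigma<1$ there. So (7) and (10) give, at almost every such point,
$$-\Psi'\le f(1-n^2)\kappa\le f-\gamma D=\partial_kC.$$
On gaps, $-\Psi'=0\le\partial_kC$.

The function $\Psi$ is locally Lipschitz on $[t_1,\infty)$, because it equals $T-u^2$ on $P$ and is constant on the closure of each gap. Therefore
$$\int_{t_1}^\infty\partial_kC\,dt\ge\Psi(t_1).\tag{16}$$
Combining (13), (14) and (16) gives $J>0$.

*Step 6: The remaining claims.* The limits $0$ and $CS^u$ follow from Lemmas 1 and 2. For $k>\bar k$, uniqueness in Proposition 1 gives $CS(k)=CS^u$, and continuity extends this to $\bar k$ when it is finite. Finally, $Z$ is continuous above $\underline\omega$, so $q$ has no atom there. If $p^*>\underline\omega$, uniform pricing is therefore never optimal. ∎

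**Proof of Proposition 3.** Choose units so that $p^*=1$, and put $\delta=1/k$. Near $t=1$, use the coordinate $z=r(t)-1/t$. It is $C^2$, vanishes at $1$, and has $z'=r'+1/t^2>0$. The function $N(z)=D/z'$ is $C^1$. Uniformly near $t=1$,
$$\delta h=\frac1t-\frac\delta2+\frac{\delta^2t}{12}+O(\delta^4),\qquad\gamma=\frac1t-\frac{\delta^2t}{12}+O(\delta^4),\qquad\frac{\gamma'}\gamma=-\frac1t-\frac{\delta^2t}6+O(\delta^4).$$
For large $k$, Example 1 applies. By (2), the endpoints $t_0$ and $t_1$ correspond to $z=\mp\delta/2+\delta^2/12+O(\delta^3)$. Hence
$$\int_{t_0}^{t_1}Dz\,dt=\frac{\delta^3}{12}\big(N(0)+N'(0)\big)+o(\delta^3),\qquad\int_{t_0}^{t_1}D\,dt=\delta N(0)+o(\delta).$$

Gross surplus is $CS+PS=\int tyf\,dt$. On $[t_0,t_1]$ we have $yf=(1+h)f-wD$ and $C=kf-hD$. Both $y$ and $C$ are continuous at the endpoints, so differentiation produces no boundary terms:
$$CS'=\int_{t_0}^{t_1}D(r-\gamma)\,dt=\frac{\delta^3}{12}\big(2N(0)+N'(0)\big)+o(\delta^3),$$
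$$(CS+PS)'=\int_{t_0}^{t_1}t\gamma D\Big(r+\frac{\gamma'}\gamma\Big)dt=\frac{\delta^3}{12}\big(N'(0)-N(0)\big)+o(\delta^3).$$
Put $A=N(0)/12$ and $\chi=2+N'(0)/N(0)$. Since $t_0,t_1\to1$, integrating from $k$ to infinity gives
$$CS^u-CS=\tfrac12\chi A\delta^2+o(\delta^2),\qquad PS-\pi^*=\tfrac32A\delta^2+o(\delta^2).$$
The convex function $\Pi$ has derivative $-I$ almost everywhere, so $(\Pi/k)'=-PS/k^2$. Thus
$$\Pi(k)-\pi^*=k\int_k^\infty\frac{PS(x)-\pi^*}{x^2}\,dx=\tfrac12A\delta^2+o(\delta^2),$$
and the ratio tends to $\chi$.

To evaluate $\chi$, use $r(1)=1$ and $r'=r(\ell'+r)$. At $t=1$ these give $z'=2+\ell'=1/\rho$ and $z''=(z')^2-z'+\ell''-2$. Therefore
$$\chi=2-\frac{z'+z''}{(z')^2}=1+\rho^2(2-\ell'').$$

If $f$ is log-concave, then $\chi>1$, so $TS(k)$ tends to $TS^u$ from below. As $k\to0$, it tends to $\mathbb E\omega^+>TS^u$. ∎

**Proof of Proposition 4.** *Part 1.* Normalize $c_0=0$, so that $p^-<p^+$. By Lemma 2, there is a finite $k$ with
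$$CS(k)>\int_{p^+}^\infty D.\tag{17}$$
At marginal cost $c>0$, net demand is $D(t+c)$. Its envelope is
$$\Phi_c(\eta)=\min_{Z\ge\lambda_c}\Big\{Z\eta+\sup_{x>c}\big[D(x)-Zh(x-c)\big]\Big\}.$$
As $c\downarrow0$, we have $\lambda_c\to\lambda$. The inner supremum converges locally uniformly in $Z>0$, and for each $\eta>0$ the minimizers stay bounded. Hence $\Phi_c\to\Phi$ pointwise. By concavity, the slopes converge outside a countable set. Dominated convergence in (1) shows that, for small $c>0$, consumer surplus at level $k$ still exceeds the right side of (17).

By revealed preference, every optimal uniform price at $c>0$, measured gross of cost, is at least $p^+$. So the right side of (17) bounds consumer surplus under uniform pricing. By Lemma 2, it also bounds the upper limit of $CS$ as $k\to\infty$, while $CS\to0$ as $k\to0$. Both conclusions follow.

*Part 2.* The virtual valuation is the derivative of revenue with respect to quantity. If it is not nondecreasing in price, revenue is not concave in quantity. The concave envelope of revenue then has an affine piece whose two endpoints lie on the revenue curve. Let $c_0$ be its slope. Both endpoints maximize profit at cost $c_0$. Since a positive quantity is optimal, $c_0<\bar\omega$, and profit is positive.

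*Part 3.* Choose $j\in(1,2)$ with $\alpha\le-1/j$, and let $f(\omega)\propto\omega^{-j}$ on $(1,V)$. Then $f^\alpha$ is convex. The slope of the virtual valuation at the lower endpoint is
$$2-\frac j{j-1}\big(1-V^{1-j}\big),$$
which is negative for large $V$. Apply parts 2 and 1, and translate valuations by $-c$. Translation preserves $\alpha$-concavity. ∎
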